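\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Regular Equilibria of Risk-Averse Mean Field Games with Local Congestion Costs of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study risk-averse mean-field games on the torus, with nondegenerate noise, in which the running cost depends on the population density at the player's own state. This dependence is nondecreasing up to a bounded term and has polynomial growth of any degree. For subquadratic Hamiltonians we prove that a regular equilibrium exists in every dimension and on every horizon, however weak the risk aversion. The corresponding risk-neutral theorems restrict the degree in terms of the dimension. The same conclusion holds for quadratic Hamiltonians that are matched to the noise or damped by congestion, and for other Hamiltonians of quadratic growth above an explicit level of risk aversion. The proof rests on a moment of the density, weighted by the exponentiated value function, that can be estimated forward in time. For subquadratic Hamiltonians we recover weak risk-neutral solutions as the risk aversion vanishes and, under a coercivity condition, solve the time-average problem. Finally, for separable costs in dimension at least two, we find the critical exponent of the interaction range at which the $n$-player costs stop converging to the mean-field value.
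\end{abstract}

\section{Introduction}

In mean-field games \cite{LL,HMC} that model crowds or competition for space, a player at state $x$ pays for the density $m(t,x)$ at that state. Such couplings are called local, and the standard example is $m^\alpha$. For risk-neutral players, weak solutions exist in wide generality \cite{Por,AP}. It is much harder to show that the density and the optimal feedback are bounded. This is known for the purely quadratic Hamiltonian \cite{CLLP}, where the Hopf--Cole transform is available. For Hamiltonians that grow like $|p|^\gamma$ with a fixed $\gamma\in(1,2)$, the best results known to us \cite{GPS,CG} require $\alpha$ to lie below a bound of order $1/d$ when the dimension $d$ is large.

Tembine, Zhu and Ba\c{s}ar \cite{TZB} brought the exponential criterion of Jacobson \cite{Jac} into mean-field games. They derived a backward-forward system whose Hamilton-Jacobi-Bellman (HJB) equation has an extra quadratic term. For local couplings they gave a condition for it to have at most one smooth solution. They left existence open, and they proposed as further problems the time-average criterion and the mean-field limit with unbounded or non-smooth coefficients. Later work covers linear-quadratic models \cite{MB1,CH}, the maximum principle \cite{MB2}, discrete time \cite{SBR} and entropy-penalized robust games \cite{DL}. There the interaction is through moments or other functionals of the distribution. We know of no existence theorem for the system of \cite{TZB} with general unbounded local couplings.

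The extra term appears to make the problem harder. It pushes the value up, so that an exponential moment of the congestion cost has to be controlled. Moreover, the Fokker-Planck-Kolmogorov (FPK) equation is no longer the adjoint of the linearized HJB equation. We show that risk aversion is nevertheless a source of regularity.

Our results hold on the torus, for nondegenerate uncontrolled noise and for couplings that are nondecreasing up to a bounded term and grow at most like $m^\alpha$.
\begin{itemize}
\item If the Hamiltonian is subquadratic, a regular equilibrium exists for every $\alpha$, $d$, horizon $T$ and risk-sensitivity index $\delta\in(0,\infty)$. The same holds for two classes of quadratic Hamiltonians. For any other Hamiltonian of quadratic growth it holds when $\delta$ is below an explicit threshold, of order $1/(\alpha d)$ for large $\alpha d$ (Theorem~\ref{main} and Corollary~\ref{cor}).
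\item For coercive subquadratic Hamiltonians, the time-average game has a regular stationary equilibrium for every $\alpha$, $d$ and $\delta$ (Theorem~\ref{erg}).
\item For subquadratic Hamiltonians, regular equilibria converge along subsequences to weak risk-neutral solutions as $\delta\to\infty$ (Theorem~\ref{neutral}).
\item Let $d\ge2$, let the control cost be independent of the density, and let $n$ players interact at range $n^{-\theta}$ with $0<\theta<1/d$. The mean-field strategies form an approximate Nash equilibrium if $\theta(\alpha d-2)<1$. If $\theta(\alpha d-2)>1$ and the coupling has exact order $m^\alpha$, their costs diverge, although the local densities still obey the law of large numbers (Theorem~\ref{finite}).
\end{itemize}

The mechanism is as follows. A finite risk-sensitive cost bounds an exponential moment of the control effort. As in Novikov's criterion, this should give high integrability of the density. The reasoning is circular, because the cost depends on the density. We break the circle by considering, in the simplest case,
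$$
R(t)=\frac{\int m^q e^{v/\delta}\,dx}{\int e^{v/\delta}\,dx},
$$
where $v$ is the value function. The coupling enters $\frac{d}{dt}\log R$ only through a covariance of favorable sign. Hence $R$ is bounded by the initial data alone. The denominator is then bounded backward from the terminal data.

The closest earlier argument is the exponential change of variables used in \cite{CLLP} for the risk-neutral quadratic case. We also use the general relative entropy identity \cite{MMP}. The step from integrability of the coupling to boundedness of the density is a familiar one; see \cite{CG}.

Section~\ref{setting} describes the model. Section~\ref{exist} contains the main estimate and the results on the mean-field system. Section~\ref{nplayer} treats finite populations, Section~\ref{illus} works out two examples, and Section~\ref{concl} concludes. The four theorems are proved in the Appendix. Table~\ref{tab} lists the main symbols.

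\begin{table}[htb]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$\mathcal X$, $Q$ & torus $\mathbb R^d/\mathbb Z^d$ and cylinder $[0,T]\times\mathcal X$\\
$a$, $|p|_a^2$ & diffusion matrix $\frac\epsilon2\sigma\sigma'$ and the form $p'ap$\\
$\cL$, $\cL^*$ & generator of the uncontrolled state and its adjoint\\
$c$, $\ell$, $g$ & state cost, control cost and terminal cost\\
$h$, $h_p$ & control Hamiltonian and its gradient in $p$\\
$F$, $\alpha$ & nondecreasing part of $c$ and its growth exponent\\
$\alpha_*$ & $\alpha\max\{1,d/2\}$\\
$\delta$ & risk-sensitivity index ($\delta=\infty$ is risk-neutral)\\
$C$ & positive constant that may change from line to line\\ \hline
\end{tabular}
\end{table}

\section{The problem setting}\label{setting}

\subsection{Dynamics and cost function}

The state of a generic player evolves on $\mathcal X$ according to
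\begin{equation}\label{sde}
dx(t)=\big(b(x(t))+u(t)\big)dt+\sqrt\epsilon\,\sigma(x(t))\,d\mathbb B(t),
\end{equation}
where $\epsilon>0$ and $\mathbb B$ is a standard Brownian motion. Admissible controls $u$ are bounded and progressively measurable. We put $a=\frac\epsilon2\sigma\sigma'$ and $\cL v=\operatorname{tr}(a\,\partial^2_{xx}v)+b\cdot\partial_xv$.

Given a flow of densities $m$ and an index $\delta\in(0,\infty)$, a player who starts at time $t$ minimizes
\begin{equation}\label{cost}
\delta\log\E\exp\frac1\delta\Big[g(x(T))+\int_t^T\big(c(x(s),z(s))+\ell(x(s),u(s),z(s))\big)ds\Big],
\end{equation}
where $z(s)=m(s,x(s))$. We specify the control cost through its Hamiltonian $h$:
$$
\ell(x,u,z)=\sup_p\{-u\cdot p-h(x,p,z)\}.
$$
The value $\ell=+\infty$ is allowed and expresses a constraint on the control. The following conditions are assumed throughout.
\begin{itemize}
\item[(i)] The functions $b,\sigma,g$ and the initial density $m_0$ are smooth, $\sigma$ is invertible, and $m_0>0$.
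\item[(ii)] The function $h$ is convex and differentiable in $p$, with $h(x,0,z)=0$ and $0\le h\le C(1+|p|^2)$. The functions $c,h,h_p$ are locally H\"older continuous in $(x,p,z)\in\mathcal X\times\mathbb R^d\times[0,\infty)$.
\item[(iii)] There are a smooth function $\mu>0$ on $\mathcal X$, a continuous nondecreasing function $F$ and an exponent $\alpha>0$ such that, for all $y,z\ge0$,
$$
|c(x,z)-F(z/\mu(x))|\le C,\qquad 0\le F(y)\le C(1+y^\alpha).
$$
\end{itemize}
By convexity, (ii) implies $|h_p|\le C(1+|p|)$.

\begin{example}[Power costs with congestion]\label{ex1}
Let $c=w(x)z^\alpha+V(x)$ with $w>0$ and $V$ smooth, and let
$$
h=\frac{|p|^\gamma}{\gamma(1+z)^\beta},\qquad 1<\gamma\le2,\quad\beta\ge0 .
$$
For $\beta>0$, motion is more expensive in crowded regions. Condition (iii) holds with $\mu=w^{-1/\alpha}$.
\end{example}

\begin{example}[Affine-quadratic control]\label{ex2}
Suppose that an input $\tilde u$ adds $B(x)\tilde u$ to the drift and costs $|\tilde u|^2$, as in \cite{TZB}, with $B$ smooth. Then $h=\frac14|B(x)'p|^2$. The matrix $B$ need not have full rank.
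\end{example}

\subsection{The mean-field system}

The risk-sensitive system of \cite{TZB} takes the form
\begin{align}
\partial_tv+\cL v+\tfrac1\delta|\partial_xv|_a^2-h(x,\partial_xv,m)+c(x,m)&=0,& v(T,\cdot)&=g,\label{hjb}\\
\partial_tm-\cL^*m-\dv\big(m\,h_p(x,\partial_xv,m)\big)&=0,& m(0,\cdot)&=m_0.\label{fpk}
\end{align}

\begin{defi}
A \emph{regular solution} is a pair $(v,m)$ in which $v\in C^{1,2}(Q)$ solves (\ref{hjb}), and $m$ is a positive H\"older continuous weak solution of (\ref{fpk}) on $Q$ with $\partial_xm\in L^2(Q)$.
\end{defi}

If $c$ and $h$ are smooth for $z>0$, the Schauder estimates, applied in turn to the two equations, show that regular solutions are smooth. The usual verification argument shows that regular solutions are equilibria. We record it in a pathwise form that is needed later.

\begin{prop}\label{verif}
Let $(v,m)$ be a regular solution. From every initial pair $(t,x)$, the feedback $u^*=-h_p(x,\partial_xv,m)$ minimizes (\ref{cost}), with value $v(t,x)$. If $x(0)$ has density $m_0$, then under $u^*$ the state $x(t)$ has density $m(t,\cdot)$.
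\end{prop}

\begin{proof}
We have $\ell+h+u\cdot p\ge0$, with equality for $u=-h_p$. It\^o's formula and (\ref{hjb}) give
\begin{equation}\label{path}
g(x(T))+\int_t^T(c+\ell)\,ds\ \ge\ v(t,x(t))+\delta\log\mathcal E,
\end{equation}
with equality for $u^*$. Here $\mathcal E$ is the stochastic exponential of $\frac{\sqrt\epsilon}{\delta}\int_t^T(\partial_xv)'\sigma\,d\mathbb B$. Its integrand is bounded, so $\E\mathcal E=1$. This proves optimality. The last claim follows from uniqueness for the linear FPK equation with bounded drift.
\end{proof}

\section{Existence of risk-sensitive mean-field equilibria}\label{exist}

Recall that $\alpha_*=\alpha\max\{1,d/2\}$. We work under either of two conditions.
\begin{itemize}
\item[(A)] There are $\kappa>0$ and $z_0\ge0$ such that $h(x,p,z)\le\kappa|p|_a^2+C$ whenever $z\ge z_0$, and
$$\kappa\,\delta\,(\alpha_*-1)<1 .$$
\item[(B)] There is $\kappa>0$ such that $h_p(x,p,z)=2\kappa\,a(x)p+o(|p|)$ as $|p|\to\infty$, uniformly in $(x,z)$.
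\end{itemize}

\subsection{A forward estimate}

Choose parameters as follows.
\begin{itemize}
\item Under (A), take $q>\max\{1,\alpha_*\}$ with $(q-1)\kappa\delta<1$, and put $\lambda=1/\delta$ and $y_0=z_0/\min\mu$.
\item Under (B), take $q>\max\{1,\alpha_*,1/(\kappa\delta)\}$, and put $\lambda=q\kappa$ and $y_0=0$.
\end{itemize}
In both cases $\lambda\ge1/\delta$. The convex function $\Theta(y)=\int_0^y\max\{s,y_0\}^{q-1}ds$ satisfies
\begin{equation}\label{theta}
y^q/q\le\Theta\le y\Theta'\le q\Theta,\qquad y^2\Theta''=(q-1)\,y\Theta'\,\mathbf 1_{\{y>y_0\}} .
\end{equation}
For a regular solution, put $y=m/\mu$, $\xi=\partial_x\log y$, $p=\partial_xv$ and $\phi=e^{\lambda v}$. Define
$$
I(t)=\int\mu\,\Theta(y)\,\phi\,dx,\qquad I_0(t)=\int\mu\,\phi\,dx,\qquad R=I/I_0,
$$
and the probability densities $\pi=\mu\Theta(y)\phi/I$ and $\pi_0=\mu\phi/I_0$.

In the next two propositions, the constants depend on $c,h,F$ only through the growth bounds in (ii), (iii) and (A) or (B). They do not depend on H\"older norms of these functions.

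\begin{prop}\label{key}
Assume (A) or (B). Every regular solution of the two equations in (\ref{hjb})--(\ref{fpk}), whatever its initial and terminal values, satisfies for almost every $t$
\begin{align}
\frac d{dt}\log I&\le C-\lambda\int F(y)\pi-D,\label{dI}\\
\frac d{dt}\log I_0&\ge-C-\lambda\int F(y)\pi_0+\lambda\int h\,\pi_0,\label{dI0}\\
\frac d{dt}\log R&\le C-D-\lambda\int h\,\pi_0 .\label{dR}
\end{align}
Here $D=0$ in general. If (A) holds with $z_0=0$, one may take $D=C^{-1}\int(|\xi|^2+h)\pi$.
\end{prop}

\begin{proof}
Equation (\ref{hjb}) gives
\begin{equation}\label{phi}
\partial_t\phi+\cL\phi=\lambda\phi\big[(\lambda-\tfrac1\delta)|p|_a^2+h-c\big].
\end{equation}
Integrate this against $\mu$. Since $\lambda\ge1/\delta$, $|\cL^*\mu|\le C\mu$ and $c\le F(y)+C$, we obtain (\ref{dI0}).

Next, $\cL^*(\mu y)=y\cL^*\mu+\mu\mathcal My$, where the operator $\mathcal M$ has principal part $\operatorname{tr}(a\partial^2_{xx})$ and no term of order zero. The chain rule and (\ref{fpk}) therefore give
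$$
(\partial_t-\cL^*)(\mu\Theta(y))=-\mu\Theta''|\partial_xy|_a^2+(y\Theta'-\Theta)\cL^*\mu+\Theta'\dv(mh_p).
$$
We pair this identity with $\phi$. This amounts to testing (\ref{fpk}) with $\Theta'(y)\phi$, which is legitimate because $y$ stays in a compact subset of $(0,\infty)$ and $\partial_xy\in L^2$. Integrating the last term by parts and using (\ref{phi}), we find
\begin{equation}\label{Idot}
\dot I=\int\mu\phi\,\big(\mathcal Q-\lambda\Theta c\big)+\int\phi\,(y\Theta'-\Theta)\cL^*\mu,
\end{equation}
where
$$
\mathcal Q=-y^2\Theta''\big(|\xi|_a^2+h_p\cdot\xi\big)-\lambda\big(y\Theta'\,h_p\cdot p-\Theta h\big)+\lambda(\lambda-\tfrac1\delta)\Theta|p|_a^2 .
$$
By (\ref{theta}), the last integral in (\ref{Idot}) is at most $CI$. We claim that $\mathcal Q\le C\Theta$.

\emph{Case (A).} The last term of $\mathcal Q$ vanishes. Put
$$
\ell^*=h_p\cdot p-h=\sup_{\tilde p}\{h_p\cdot\tilde p-h(x,\tilde p,m)\}\ge0 .
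$$
Then
$$
\mathcal Q=-y\Theta'\Big[(q-1)\mathbf 1_{\{y>y_0\}}\big(|\xi|_a^2+h_p\cdot\xi\big)+\lambda\ell^*\Big]-\lambda(y\Theta'-\Theta)h .
$$
This is nonpositive where $y\le y_0$. Where $y>y_0$ we have $m\ge z_0$, and so $\ell^*\ge\frac1{4\kappa}|h_p|^2_{a^{-1}}-C$. Young's inequality gives
$$
(q-1)|h_p\cdot\xi|\le\frac{\lambda}{4\kappa}|h_p|_{a^{-1}}^2+(q-1)^2\kappa\delta\,|\xi|_a^2 .
$$
On this set the square bracket is thus at least $(q-1)\big(1-(q-1)\kappa\delta\big)|\xi|_a^2-C$, and the claim follows. If $z_0=0$, then $y\Theta'=q\Theta$ everywhere, and we obtain the stronger bound $\mathcal Q\le\Theta\,\big(C-C^{-1}(|\xi|^2+h)\big)$.

\emph{Case (B).} Here $\Theta=y^q/q$. Maximizing over $\xi$ gives
$$
\frac{\mathcal Q}{\Theta}\le\frac{q(q-1)}4|h_p|_{a^{-1}}^2-\lambda(q\,h_p\cdot p-h)+\lambda(\lambda-\tfrac1\delta)|p|_a^2 .
$$
Condition (B) implies $h=\kappa|p|_a^2+o(|p|^2)$. Since $\lambda=q\kappa$, the right side equals
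$$
\Big[q(q-1)\kappa^2-(2q-1)\kappa\lambda+\lambda^2-\frac\lambda\delta+o(1)\Big]|p|_a^2=\Big[-\frac\lambda\delta+o(1)\Big]|p|_a^2 ,
$$
which is bounded above. This proves the claim, and (\ref{dI}) follows from $c\ge F(y)-C$.

Finally, $\pi$ is proportional to $\Theta(y)\pi_0$, and both $F$ and $\Theta$ are nondecreasing. Chebyshev's association inequality gives
$$
\int F(y)\pi-\int F(y)\pi_0=\frac1R\operatorname{Cov}_{\pi_0}\big(F(y),\Theta(y)\big)\ge0 .
$$
Subtracting (\ref{dI0}) from (\ref{dI}) now yields (\ref{dR}).
\end{proof}

\begin{prop}\label{apriori}
Assume (A) or (B), and put $P=1+q/\alpha$, so that $P>1+d/2$. There is a constant $C$, which also depends on $T,g,m_0$, such that every regular solution of (\ref{hjb})--(\ref{fpk}) satisfies
$$
v\ge-C,\qquad\sup_t\int m^q\,dx\le C,\qquad\|c(\cdot,m)\|_{L^P(Q)}\le C .
$$
\end{prop}

\begin{proof}
The maximum principle gives $v\ge-C$, because $c\ge-C$ and $h(x,0,z)=0$. Hence $\phi\ge1/C$.

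We first go forward. Since $R=\int\Theta(y)\pi_0$, we have $R(0)\le\Theta(\max m_0/\mu)$, whatever $v(0,\cdot)$ may be. By (\ref{dR}), $R\le C$ on $[0,T]$.

We then go backward. As $q>\alpha$, we have $\int F(y)\pi_0\le C(1+R)\le C$. By (\ref{dI0}), $I_0(t)\le e^{CT}I_0(T)\le C$. Therefore $I=RI_0\le C$, which bounds $\int m^q$.

Multiplying (\ref{dI}) by $I$ and integrating in time gives $\iint F(y)\,y^q\le C$. Since
$$
F^P=F\cdot F^{q/\alpha}\le CF\,(1+y^q)\quad\text{and}\quad F\le C(1+y^q),
$$
the last bound follows.
\end{proof}

\begin{rem}
Under (A), the risk term cancels the term $\lambda^2|p|_a^2$ produced by the exponential weight. Without it, a subquadratic Hamiltonian could not absorb that term. The proof also uses that the population follows the true dynamics. In the robust game of \cite{TZB} the worst-case disturbance enters the FPK equation, and the estimate above does not apply.
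\end{rem}

\subsection{Finite-horizon equilibria}

\begin{thm}\label{main}
Assume (i)--(iii), and (A) or (B). Then for every $T>0$ the system (\ref{hjb})--(\ref{fpk}) has a regular solution. In particular, the game has a strongly time-consistent equilibrium with bounded density and bounded individual state feedback.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{cor}\label{cor}
Assume (i)--(iii) and one of the following:
\begin{enumerate}
\item $h=o(|p|^2)$ as $|p|\to\infty$, uniformly in $(x,z)$;
\item $h\le\omega(z)|p|^2+C$, where $\omega(z)\to0$ as $z\to\infty$;
\item condition (B).
\end{enumerate}
Then a regular solution exists for every $\delta\in(0,\infty)$, $\alpha>0$, $d\ge1$ and $T>0$.
\end{cor}

\begin{proof}
In the first two cases, the bound on $h$ in (A) holds for every $\kappa>0$, with suitable $z_0$ and $C$. The third case is contained in Theorem~\ref{main}.
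\end{proof}

\subsection{Time-average cost}

Given a stationary density $m$, the time-average criterion is
\begin{equation}\label{avg}
\limsup_{T\to\infty}\frac\delta T\log\E\exp\frac1\delta\int_0^T(c+\ell)\,dt .
\end{equation}
The associated system for a constant $\Lambda$ and functions $v,m$ on $\mathcal X$ is
\begin{equation}\label{stat}
\begin{aligned}
&\cL v+\tfrac1\delta|\partial_xv|_a^2-h(x,\partial_xv,m)+c(x,m)=\Lambda,\\
&\cL^*m+\dv\big(m\,h_p(x,\partial_xv,m)\big)=0,\qquad\textstyle\int m=1 .
\end{aligned}
\end{equation}
There is now no initial condition to bound $R$. The dissipation terms in (\ref{dR}) take its place.

\begin{thm}\label{erg}
Assume (i)--(iii), and suppose that for all $(x,p,z)$
$$
C^{-1}|p|-C\le h\le\kappa|p|_a^2+C,\qquad\text{where}\quad\kappa\delta\max\{1,\alpha_*-1\}<1 .
$$
Then (\ref{stat}) has a solution with $v\in C^2$ and with $m\in H^1$ positive and H\"older continuous. The feedback $u^*$ minimizes (\ref{avg}), has cost $\Lambda$, and leaves $m$ invariant. If $h$ satisfies the lower bound and $h=o(|p|^2)$ uniformly, this holds for every $\delta$, $\alpha$ and $d$.
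\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Limiting behavior with respect to $\delta$}

The next result shows that weak risk aversion regularizes the risk-neutral problem itself.

\begin{thm}\label{neutral}
Assume (i)--(iii) and $h=o(|p|^2)$ uniformly. Take regular solutions $(v^\delta,m^\delta)$ along a sequence $\delta\to\infty$. Along a subsequence, $(v^\delta,m^\delta)$ converges in $L^1(Q)$ to a pair $(v,m)$, and $\partial_xv^\delta\to\partial_xv$ almost everywhere. The function $v$ is bounded below, and the functions
$$
\partial_xv,\qquad(1+m)\,c(x,m),\qquad h(x,\partial_xv,m),\qquad m\,|h_p(x,\partial_xv,m)|^2
$$
are integrable. The pair solves the risk-neutral system, namely (\ref{hjb})--(\ref{fpk}) without the term $\frac1\delta|\partial_xv|_a^2$, in the sense of distributions and with the same initial and terminal data.
\end{thm}

\begin{proof}
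The proof is given in the Appendix.
\end{proof}

Solutions of this type are studied by Porretta \cite{Por}, whose compactness argument we adapt. Whenever such a solution is unique, the whole sequence converges.

\section{Finite populations}\label{nplayer}

In this section $d\ge2$ and $h$ does not depend on $z$. Consider $n$ players who follow (\ref{sde}) with independent noises and independent initial states of density $m_0$. Let $K$ be a smooth, compactly supported probability density on $\mathbb R^d$ with $K(0)>0$, and put $K_r=r^{-d}K(\cdot/r)$. Player $j$ experiences the local density
$$
z_j^n(t)=\frac1{n-1}\sum_{i\ne j}K_r\big(x_j(t)-x_i(t)\big),\qquad r=n^{-\theta},\quad0<\theta<1/d .
$$
The typical number $nr^d$ of neighbors tends to infinity. Let $J_j^n$ be the cost (\ref{cost}) from time $0$ with $z_j^n$ in place of $z$, the expectation including the initial states. For risk-neutral games with a shrinking interaction range, see \cite{Car}.

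\begin{thm}\label{finite}
In this setting, assume (i)--(iii) and let $(v,m)$ be a regular solution with feedback $u^*$. Put $J^*=\delta\log\int e^{v(0,x)/\delta}m_0(x)\,dx$.
\begin{itemize}
\item[(a)] Suppose that $\theta(\alpha d-2)<1$. If all players use $u^*$, then $J_j^n\to J^*$. This profile is an $o(1)$-Nash equilibrium, even against admissible deviations that observe all states.
\item[(b)] Suppose that $\theta(\alpha d-2)>1$ and $F(y)\ge C^{-1}y^\alpha-C$. Then $J_j^n\to+\infty$ under this profile, and under any profiles whose controls are bounded uniformly in $n$.
\end{itemize}
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{rem}
Case (b) occurs for some $\theta<1/d$ exactly when $\alpha>1+2/d$. The proof shows that the \emph{expected} cost under $u^*$ converges for every $\theta<1/d$. The divergence is caused by the rare event that the whole population gathers around one player. A similar clustering mechanism appears in catalytic random media \cite{GH}.
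\end{rem}

\section{Illustration}\label{illus}

\subsection{Power costs with congestion}

Take Example~\ref{ex1} with $\sigma$ equal to the identity. The cases $\gamma<2$, then $\gamma=2$ with $\beta>0$, and finally $\gamma=2$ with $\beta=0$, fall under the three cases of Corollary~\ref{cor}. Hence the system
\begin{align*}
-\partial_tv-\frac\epsilon2\Delta v-\frac{\epsilon}{2\delta}|\partial_xv|^2+\frac{|\partial_xv|^\gamma}{\gamma(1+m)^\beta}&=w(x)m^\alpha+V(x),\\
\partial_tm-\frac\epsilon2\Delta m-\dv\Big(\frac{m\,|\partial_xv|^{\gamma-2}\partial_xv}{(1+m)^\beta}\Big)&=0,
\end{align*}
with data as in (i), has a regular solution for all $1<\gamma\le2$, $\beta\ge0$, $d\ge1$ and all positive $\alpha,\delta,\epsilon,T$.

For $\beta=0$, $d=3$ and $\alpha=2$, the local densities obey the law of large numbers for $\theta<1/3$. The mean-field value describes the finite game for $\theta<1/4$, and fails to do so for $1/4<\theta<1/3$.

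\subsection{Affine-quadratic control}

In Example~\ref{ex2}, write $\delta=2\epsilon\rho^2$ as in \cite{TZB}, and choose a constant $\Gamma>0$ with $BB'\preceq\Gamma\sigma\sigma'$. We may take $\kappa=\Gamma/(2\epsilon)$, and (A) becomes
$$
\Gamma\rho^2(\alpha_*-1)<1 .
$$
This condition involves neither $\epsilon$ nor $T$ nor the size of the costs. If $BB'=\Gamma\sigma\sigma'$, then (B) holds and there is no restriction on $\rho$.

\section{Concluding remarks}\label{concl}

For subquadratic Hamiltonians and essentially nondecreasing local couplings on the torus, any positive amount of risk aversion yields regular equilibria, whatever the polynomial growth, the dimension and the horizon. The same estimate covers the quadratic Hamiltonians in (A) and (B) and, under the conditions of Theorem~\ref{erg}, the time-average criterion. In the finite game, risk aversion puts a lower limit on the interaction range, which for $\alpha>1+2/d$ is stricter than the one set by the law of large numbers.

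We make no claim of uniqueness, and we do not know whether the threshold in (A) is optimal. The results do not cover risk-seeking players, superquadratic Hamiltonians, controlled volatility or terminal costs that depend on the local density. Several classes of players would need a replacement for the covariance inequality.

\begin{thebibliography}{99}
\bibitem{AP} Y. Achdou and A. Porretta. Mean field games with congestion. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35:443--480, 2018.
\bibitem{AS} D. G. Aronson and J. Serrin. Local behavior of solutions of quasilinear parabolic equations. \emph{Arch. Rational Mech. Anal.}, 25:81--122, 1967.
\bibitem{Ben} A. Bensoussan. \emph{Perturbation Methods in Optimal Control}. Wiley, 1988.
\bibitem{Car} P. Cardaliaguet. The convergence problem in mean field games with local coupling. \emph{Appl. Math. Optim.}, 76:177--215, 2017.
\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media}, 7:279--301, 2012.
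\bibitem{CH} T. Chen and M. Huang. Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313, 2026.
\bibitem{CG} M. Cirant and A. Goffi. Maximal $L^q$-regularity for parabolic Hamilton-Jacobi equations and applications to mean field games. \emph{Ann. PDE}, 7, article 19, 2021.
\bibitem{DL} F. Delarue and P. Lavigne. Robust mean-field games under entropy-based uncertainty. arXiv:2603.18628, 2026.
\bibitem{GH} J. G\"artner and F. den Hollander. Intermittency in a catalytic random medium. \emph{Ann. Probab.}, 34:2219--2287, 2006.
\bibitem{GPS} D. A. Gomes, E. A. Pimentel, and H. S\'anchez-Morgado. Time-dependent mean-field games in the subquadratic case. \emph{Comm. Partial Differential Equations}, 40:40--76, 2015.
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.
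\bibitem{Jac} D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Trans. Automat. Control}, 18:124--131, 1973.
\bibitem{KL} C. Kipnis and C. Landim. \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan. J. Math.}, 2:229--260, 2007.
\bibitem{MMP} P. Michel, S. Mischler, and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84:1235--1260, 2005.
\bibitem{MB1} J. Moon and T. Ba\c{s}ar. Linear quadratic risk-sensitive and robust mean field games. \emph{IEEE Trans. Automat. Control}, 62:1062--1077, 2017.
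\bibitem{MB2} J. Moon and T. Ba\c{s}ar. Risk-sensitive mean field games via the stochastic maximum principle. \emph{Dyn. Games Appl.}, 9:1100--1125, 2019.
\bibitem{Por} A. Porretta. Weak solutions to Fokker-Planck equations and mean field games. \emph{Arch. Ration. Mech. Anal.}, 216:1--62, 2015.
\bibitem{SBR} N. Saldi, T. Ba\c{s}ar, and M. Raginsky. Approximate Markov-Nash equilibria for discrete-time risk-sensitive mean-field games. \emph{Math. Oper. Res.}, 45:1596--1620, 2020.
\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c{s}ar. Risk-sensitive mean-field games. \emph{IEEE Trans. Automat. Control}, 59:835--850, 2014. arXiv:1210.2806.
\end{thebibliography}

\appendix

We use four classical facts. Fix $P>1+d/2$. Constants may depend on $d,P,T,a,b,g,m_0$, and $W_P^{1,2}$ denotes the parabolic Sobolev space.

\begin{itemize}
\item[(S1)] Let $w\ge0$ be a bounded weak subsolution of $\partial_tw=\mathcal Aw+\dv(wW)+Vw$, where $\mathcal A$ is $\cL$ or $\cL^*$. Then $\sup_Qw\le C\sup w(0,\cdot)$. If $w,W,V$ do not depend on time, then $\sup w\le C\int w$. The constant depends on $W$ and $V$ only through the $L^P$ norms of $|W|^2$ and $V$ \cite[Ch.~III]{LSU}, \cite{AS}.
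\item[(S2)] For bounded $W$, the equation $\partial_tw=\cL^*w+\dv(wW)$ has a unique weak solution starting from $m_0$. If $W$ does not depend on time, it has a unique stationary probability density. Both are positive, with a H\"older norm bounded in terms of $\sup|W|$ \cite[Ch.~III]{LSU}, \cite{AS}, \cite[Ch.~II]{Ben}.
\item[(S3)] For $G\in L^P(Q)$, the problem $\partial_tv+\cL v=G$, $v(T,\cdot)=g$, has a unique solution in $W^{1,2}_P$, of norm at most $C(1+\|G\|_P)$. For $P>d+2$ this norm controls a H\"older norm of $v$ and $\partial_xv$. If $G$ is H\"older continuous, then $v\in C^{1,2}(Q)$ \cite[Chs.~II, IV]{LSU}. The elliptic counterparts hold, with $\|v\|_{W^{2,P}}\le C(\|\cL v\|_P+\|v\|_\infty)$.
\item[(S4)] Let $v\in C^{1,2}(Q)$ satisfy $|v|\le M$ and $|\partial_tv+\cL v|\le M|\partial_xv|^2+G$. Suppose that $v(T,\cdot)=g$, or that $v$ does not depend on time. Then $v$ is H\"older continuous, with exponent and norm controlled by $M$ and $\|G\|_P$ \cite[Ch.~V, Thm.~1.1]{LSU}.
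\end{itemize}

\begin{lem}\label{grad}
Under the hypotheses of (S4), $\|v\|_{W^{1,2}_P}+\|\partial_xv\|_{2P}$ is bounded in terms of $M$ and $\|G\|_P$.
\end{lem}

\begin{proof}
On a ball $B$ of radius $s$, the Gagliardo--Nirenberg inequality gives
$$
\|\partial_xv\|^2_{L^{2P}(B)}\le C(\operatorname{osc}_Bv)\|\partial^2_{xx}v\|_{L^P(B)}+C_s(\operatorname{osc}_Bv)^2,
$$
with $C$ independent of $s$. Sum the $P$-th powers over a cover of bounded overlap and integrate in time. With the H\"older exponent $\vartheta$ from (S4), we get $\|\partial_xv\|_{2P}^2\le Cs^\vartheta\|\partial_{xx}^2v\|_P+C_s$. For small $s$, the quadratic term is therefore absorbed in the estimate (S3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $N\ge1+y_0$, replace $z$ by $\min\{z,N\mu(x)\}$ in $c$ and $h$, and replace $F(y)$ by $F(\min\{y,N\})$. The truncated data $c^N,h^N$ satisfy the hypotheses with the same growth bounds, and $c^N$ is bounded.

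\emph{Step 1: the truncated system has a regular solution.} Let $\Pi$ be the radial projection of $\mathbb R^d$ onto the ball of radius $\varrho$. Given continuous functions $\bar p$ and $\bar m\ge0$ on $Q$, solve the linear equations
\begin{equation}\label{lin}
\begin{aligned}
\partial_tv+\cL v&=-\tfrac1\delta|\Pi\bar p|_a^2+h^N(x,\Pi\bar p,\bar m)-c^N(x,\bar m),\\
\partial_tm&=\cL^*m+\dv\big(m\,h_p^N(x,\Pi\bar p,\bar m)\big),
\end{aligned}
\end{equation}
with data $g$ and $m_0$. The source and the drift are bounded independently of $(\bar p,\bar m)$. By (S2) and (S3), the map $(\bar p,\bar m)\mapsto(\partial_xv,m)$ has relatively compact range in the uniform norm. It is continuous, by uniqueness for the linear problems. Schauder's theorem gives a fixed point. At that point the source is H\"older continuous, so $v\in C^{1,2}(Q)$.

The gradient terms vanish where $\partial_xv=0$, so the maximum principle gives $|v|\le\sup|g|+T\sup|c^N|$. Lemma~\ref{grad}, with any exponent larger than $d+2$, then bounds $|\partial_xv|$ independently of $\varrho$. For large $\varrho$ the projection is inactive.

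\emph{Step 2: the density is bounded independently of $N$.} Proposition~\ref{apriori} gives $v\ge-C$ and $\|c^N(\cdot,m)\|_P\le C$, with $P=1+q/\alpha>1+d/2$. Since $h^N\ge0$, the function $w=e^{v/\delta}$ satisfies
$$
-\partial_tw-\cL w\le\delta^{-1}c^N(x,m)\,w .
$$
By (S1) in reversed time, $v\le C$. Lemma~\ref{grad}, with $G=C+|c^N(x,m)|$, gives $\|\partial_xv\|_{2P}\le C$. Hence $|h_p^N|^2$ is bounded in $L^P$, and (S1) applied to the FPK equation gives $m\le C$. None of these constants depends on $N$. For large $N$ the truncation is inactive, and $(v,m)$ solves the original system. Proposition~\ref{verif} gives the equilibrium property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{erg}]
We normalize $\min v=0$ and use the following observation:
\begin{equation}\label{mean}
\cL v\le M\ \text{ and }\ \min v=0\qquad\Longrightarrow\qquad\int v\le CM .
\end{equation}
Indeed, $e^{\cL}v\le v+M$. Evaluate this at a minimum point of $v$, and recall that the kernel of $e^{\cL}$ has a positive lower bound on the torus.

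\emph{Step 1: the truncated system.} Truncate as in the preceding proof. In (\ref{lin}), replace $\partial_tv$ by $-\Lambda$, where $\Lambda$ is the unique constant for which the equation is solvable, and let $m$ be the stationary density. Schauder's theorem again gives a fixed point.

Evaluating the equation at the extrema of $v$ gives $|\Lambda|\le C_N$. Since $\kappa\delta<1$, we have $\cL v\le C_N$, and so $\int v\le C_N$ by (\ref{mean}). Also $\cL e^{v/\delta}\ge-C_Ne^{v/\delta}$, and (S1) gives $\max e^{v/\delta}\le C_N\int e^{v/\delta}$. It follows that $v\ge\max v-C_N$ on a set of measure at least $1/C_N$. Hence $\max v\le C_N$. These bounds do not depend on $\varrho$, so Lemma~\ref{grad} removes the projection.

\emph{Step 2: bounds independent of $N$.} Apply Proposition~\ref{key}, with $z_0=0$, to the pair $(v-\Lambda t,m)$. Now $R$ is constant in time, and both $\log I$ and $\log I_0$ have derivative $-\lambda\Lambda$. We evaluate all quantities at $t=0$. By (\ref{dR}),
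$$
\int(|\xi|^2+h^N)\,\pi+\int h^N\pi_0\le C .
$$
We have $|\partial_x\pi|\le C(1+|\xi|+|p|)\pi$ and $|\partial_x\pi_0|\le C(1+|p|)\pi_0$, while $|p|\le C(1+h^N)$. Thus $\pi$ and $\pi_0$ are bounded in $W^{1,1}$, and hence in $L^{1+1/d}$.

Since $\int m=1$, the set $\{y>M\}$ has measure at most $C/M$. We can therefore fix $M$, independently of $N$, so that this set has $\pi$-probability at most $1/2$. Then $I\le2\Theta(M)I_0$, that is, $R\le C$. As before, $\int F(y)\pi_0\le C$, where $F$ now denotes the truncated function. Inequality (\ref{dI0}) gives $\Lambda\le C$, and then (\ref{dI}) gives $\int F(y)\pi\le C$. Evaluating the equation at a minimum of $v$ gives $\Lambda\ge-C$.

Next, $\cL v\le\Lambda+C\le C$, so $\int v\le C$ by (\ref{mean}). The bound on $\pi_0$ in $L^{1+1/d}$ implies that $\pi_0\ge1/2$ on a set of measure at least $1/C$. On this set $v\ge\delta\log(I_0/C)$. Hence $I_0\le C$ and $I\le C$. Since $\phi\ge1$, we obtain $\int y^q(1+F(y))\le C$. As in Proposition~\ref{apriori}, this gives $\|c^N(\cdot,m)\|_P\le C$ with $P=1+q/\alpha$.

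The stationary form of (S1) now gives $\max e^{v/\delta}\le CI_0\le C$. Lemma~\ref{grad} bounds $\partial_xv$ in $L^{2P}$, and (S1) gives $\max m\le C$. For large $N$ the truncation is inactive.

Finally, apply (\ref{path}) to $v-\Lambda t$ on $[0,T]$. Since $v$ is bounded, the cost (\ref{avg}) is at least $\Lambda$, with equality for $u^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neutral}]
After adding constants we may assume $c,g\ge0$, so that $v^\delta\ge0$. We drop the superscript $\delta$, and put $\phi=e^{v/\delta}\ge1$ and $\psi=\delta(\phi-1)\ge v$. Then $\partial_x\psi=\phi\,\partial_xv$, and (\ref{phi}) becomes
\begin{equation}\label{psi}
-\partial_t\psi-\cL\psi+\phi h=\phi c .
\end{equation}
The terminal values $\psi(T,\cdot)$ converge smoothly to $g$.

\emph{Step 1: bounds.} Let $\varpi$ be the invariant density of $\cL$, which is smooth and positive. Put $X=\iint\phi c$ and $\ell^*=h_p\cdot\partial_xv-h\ge0$. Testing (\ref{psi}) with $\varpi$, and then with $m$, gives
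$$
\sup_t\int\psi+\iint\phi h\le C(1+X),\qquad\iint m\phi\,(c+\ell^*)\le\int\psi(0,\cdot)\,m_0\le C(1+X).
$$
On $\{m\le M\}$ we have $c\le C_M$. Therefore, for every measurable $A\subset Q$,
\begin{equation}\label{ui}
\iint_A\phi c\le\frac{C(1+X)}M+C_M\iint_A\phi .
\end{equation}
Also $\iint(\phi-1)\le C(1+X)/\delta$. Take $A=Q$, fix $M$ large, and then let $\delta$ be large. This gives $X\le C$. Thus $\phi\to1$ in $L^1$, and (\ref{ui}) shows that $\phi c$ is uniformly integrable. By (ii), $|h_p|^2\le C(1+\ell^*)$, so $\iint m|h_p|^2\le C$.

\emph{Step 2: compactness.} Consider the linear problems $-\partial_tw-\cL w=G$ and $\partial_tw-\cL^*w=\dv W$, with zero terminal and initial data respectively. The maps $G\mapsto(w,\partial_xw)$ and $W\mapsto w$ are compact from $L^1$ to $L^1$, because their adjoints send $L^\infty$ into a H\"older space \cite[Chs.~III, IV]{LSU}. Along a subsequence, $\psi$, $\partial_x\psi$, $m$ and $\phi$ therefore converge in $L^1$ and almost everywhere. Since $0\le v=\delta\log(1+\psi/\delta)\le\psi$, the function $v$ has the same $L^1$ limit as $\psi$. Moreover, $\partial_xv=\partial_x\psi/\phi$ converges almost everywhere to the gradient of this limit.

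\emph{Step 3: the nonlinear terms.} The flux $mh_p$ is uniformly integrable, because $\iint_Am|h_p|\le C(\iint_Am)^{1/2}$. To treat $\phi h$, test (\ref{psi}) with $\varpi\min\{\psi/k,1\}$. This yields
$$
\frac1k\iint_{\{\psi<k\}}|\partial_x\psi|^2+\iint_{\{\psi\ge k\}}\phi h\le\frac Ck+C\iint\min\{\psi/k,1\}\,\phi c .
$$
The right side tends to $0$ as $k\to\infty$, uniformly along the sequence, since $\psi$ is bounded in $L^1$ and $\phi c$ is uniformly integrable. For fixed $k$, on $\{\psi<k\}$ the function $\phi$ is bounded and $\partial_xv$ is bounded in $L^2$. As $h=o(|p|^2)$, it follows that $\phi h$ is uniformly integrable on $Q$.

By Vitali's theorem we can pass to the limit in the weak forms of (\ref{psi}) and (\ref{fpk}), including their data. Fatou's lemma gives the stated integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Let all players other than $j$ use $u^*$. Their states are independent with density $m(t,\cdot)$, whatever Player $j$ does. Put $Z(t,x)=\frac1{n-1}\sum_{i\ne j}K_r(x-x_i(t))$ and
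$$
\Delta_n=\int_0^T\sup_x\big|c(x,Z(t,x))-c(x,m(t,x))\big|\,dt .
$$

\emph{Step 1: law of large numbers.} We have $\E Z=K_r*m\to m$ uniformly. For $\eta>0$, Bernstein's inequality gives $\mathbb P(|Z-\E Z|>\eta)\le2\exp(-nr^d/C_\eta)$ at each $(t,x)$. The function $Z$ is bounded by $Cr^{-d}$ and has Lipschitz constant at most $Cr^{-d-1}$ in $x$. Since $nr^d$ is a positive power of $n$, a union bound over a net of polynomial size and the polynomial growth of $c$ give $\E\Delta_n\to0$.

\emph{Step 2: lower bound for deviations.} Let $S_n$ be the realized total cost of Player $j$, and put $Y=e^{v(0,x_j(0))/\delta}\mathcal E$. By (\ref{path}),
$$
e^{S_n/\delta}\ge Ye^{-\Delta_n/\delta},\qquad\E Y=e^{J^*/\delta},\qquad\E Y^2\le C,
$$
for every admissible control. The Cauchy--Schwarz inequality and Step 1 give $\liminf_n\inf_{u_j}J_j^n\ge J^*$.

If Player $j$ also uses $u^*$, then $|S_n-\delta\log Y|\le\Delta_n$. Part (a) will follow once $e^{S_n/\delta}$ is shown to be bounded in $L^2$. Since $\theta(\alpha d-2)<1$ and $\theta d<1$, we can fix $s>\max\{1,\alpha\}$ with $\theta(sd-2)<1$. The control cost of $u^*$ is bounded and $s>\alpha$, so it suffices to prove
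\begin{equation}\label{expmom}
\E\exp\int_0^T\big(1+z_j^n(t)\big)^sdt\le C\qquad\text{for all large }n .
\end{equation}

\emph{Step 3: a static inequality.} Fix $(t,x)$, and regard $Z$ as a function of the other $n-1$ states. Let $M_t$ be their joint law, and let $\nabla$ be the gradient in these states. We claim that for every $\Psi\in H^1(\mathcal X^{n-1})$,
\begin{equation}\label{static}
\int(1+Z)^s\Psi^2\,dM_t\le C\int\Psi^2\,dM_t+o(1)\int|\nabla\Psi|^2\,dM_t,
\end{equation}
where $C$ and $o(1)$ are uniform in $t,x,\Psi$.

Let $\eta>0$ be small. For a function $\chi$ of one state, subtract its mean, use H\"older's inequality with $\|K_r\|_{d/(2-\eta)}\le Cr^{2-d-\eta}$, and apply the Sobolev--Poincar\'e inequality. Since $m$ is bounded above and below, this gives
$$
\int K_r(x-\cdot)\,\chi^2m\le C\int\chi^2m+Cr^{2-d-\eta}\int|\partial_x\chi|^2m .
$$
Apply this in each of the $n-1$ variables and average:
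$$
\int Z\chi^2\,dM_t\le C\int\chi^2\,dM_t+\frac{Cr^{2-d-\eta}}n\int|\nabla\chi|^2\,dM_t .
$$
Now take $\chi=(1+Z)^{(s-1)/2}\Psi$. A smooth nonnegative kernel with compact support satisfies $|\partial_xK|^2\le CK$, and hence $|\nabla Z|^2\le Cn^{-1}r^{-d-2}Z$. Using also $Z\le Cr^{-d}$, we obtain
$$
\int(1+Z)^s\Psi^2dM_t\le C\Big(1+\frac{r^{-\eta}}{(nr^d)^2}\Big)\int(1+Z)^{s-1}\Psi^2dM_t+\frac{Cr^{2-sd-\eta}}n\int|\nabla\Psi|^2dM_t .
$$
For $\eta$ small enough, the first coefficient is bounded and the second tends to zero. Young's inequality absorbs the first term, up to $C\int\Psi^2dM_t$, and (\ref{static}) follows.

\emph{Step 4: the exponential moment.} We use the Dirichlet-form bound for Feynman--Kac semigroups, as in \cite[Appendix~1]{KL}. Under $u^*$ the path of Player $j$ is independent of the other paths, and we condition on it. Put $W=(1+Z(t,x_j(t)))^s$. Let $\Psi(t,\cdot)$ be the expectation of $\exp\int_t^TW$, given the states of the other players at time $t$. It solves their backward Kolmogorov equation with potential $W$ and terminal value $1$. It\^o's formula for $\Psi^2$ and (\ref{static}) give, for large $n$,
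$$
\frac d{dt}\int\Psi^2dM_t=2\int\Big(\sum_{i\ne j}|\partial_{x_i}\Psi|^2_{a(x_i)}-W\Psi^2\Big)dM_t\ge-C\int\Psi^2dM_t .
$$
Thus $\int\Psi(0,\cdot)^2dM_0\le e^{CT}$ for every path of Player $j$. This proves (\ref{expmom}) and part (a).

\emph{Step 5: divergence.} Choose $\eta>0$ so that $K\ge K(0)/2$ on the ball of radius $2\eta$ about the origin. Let $A$ be the event that all $n$ players stay in a fixed ball of radius $\eta r$ throughout $[0,T]$.

An uncontrolled player starts in the concentric ball of half that radius with probability at least $r^d/C$. From there, by scaling and nondegeneracy of the noise, the state stays in the larger ball for a time $r^2$ and ends in the smaller one with probability at least $1/C$. The Markov property and independence give $\mathbb P_0(A)\ge\exp(-Cnr^{-2})$ for the uncontrolled system.

For uniformly bounded controls, Girsanov's theorem and the Cauchy--Schwarz inequality give $\mathbb P(A)\ge e^{-Cn}\mathbb P_0(A)^2$. On $A$ we have $z_j^n\ge r^{-d}/C$ at all times. Since $\ell\ge0$,
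$$
J_j^n\ge C^{-1}r^{-\alpha d}-Cnr^{-2}=C^{-1}n^{\theta\alpha d}-Cn^{1+2\theta}.
$$
This tends to $+\infty$ when $\theta(\alpha d-2)>1$, which proves (b).
\end{proof}

\end{document}
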